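# HOW OFTEN MUST AN ADAPTIVE WAVELET SCHEME ADAPT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal wavelet schemes of Cohen, Dahmen, and DeVore revise their index set about $\log(1/\epsilon)$ times on the way to accuracy $\epsilon$. We ask how many such rounds of adaptation are needed. For nonlinear problems with the locality and contraction properties used in that theory, we show that $O(\log\log(1/\epsilon))$ rounds realize every tree approximation rate $s$ in the usual range $0<s<s^*$. Under the usual unit cost assumptions the work remains optimal. The proof rests on a saturation estimate with a positive exponent $\beta$. For $\beta<s<s^*$ and black box operators on a dyadic index tree, the smallest worst case error attainable with $K$ rounds and $N$ unknowns has the exact order $N^{-s(1-(1-\beta/s)^K)}$, uniformly in $K$. This determines the necessary number of rounds up to an additive constant. In the same model, a scheme that is optimal after each of its rounds can converge only linearly. Near a solution with a coercive and Lipschitz continuous Jacobian, one Newton step per round is enough for the $\log\log$ bound.

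**Key words.** nonlinear variational problems, adaptive wavelet schemes, tree approximation, rounds of adaptivity, saturation, lower bounds, Newton's method

**AMS subject classifications.** 65J15, 65N12, 65N50, 65Y20, 41A25

## 1. Introduction.

**1.1. Background and objectives.** In wavelet coordinates, a nonlinear variational problem on a $d$-dimensional domain becomes an equation

$$\mathbf F(\mathbf u)=\mathbf f\quad\text{in }\ell_2(\mathcal J).\tag{1.1}$$

Cohen, Dahmen, and DeVore [8] proved that a large class of such equations can be solved at optimal cost. If trees with $N$ nodes approximate $\mathbf u$ to order $N^{-s}$, and $s$ is below a limit $s^*$, then their scheme reaches accuracy $\epsilon$ with $O(\epsilon^{-1/s})$ unknowns and operations.

They also discuss whether faster iterations pay off, and they construct a Newton scheme with only $O(\log\log(1/\epsilon))$ outer steps. Each of these steps, however, calls an adaptive linear solver, which changes the index set every time its error bound is halved. So the discretization is still revised about $\log(1/\epsilon)$ times. Other optimality proofs, for wavelets [7, 13, 18] and for finite elements [1, 3, 11, 12, 17], likewise rest on linear convergence and give logarithmic bounds for the number of refinements. Smoothed adaptive methods [4] make most of the solves cheaper but keep the refinement steps.

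Each revision has to wait for the preceding solve, and it entails new data structures and, on a parallel machine, a new distribution of the load. This suggests the following question. *How many times must an optimal scheme look at its current approximation and choose a new index set? What rate is left if it may do so only $K$ times?*

We say that a scheme works in $K$ *rounds* if it accesses $\mathbf F$ only in the following way. At the start of round $i$, $1\le i\le K$, it fixes a finite set $\Lambda_i\subset\mathcal J$, using everything it has learned so far. During that round it may evaluate $\mathbf F$ at vectors supported in $\Lambda_i$. The *size* of the scheme is $\sum_i\#\Lambda_i$. For example, a Galerkin solve followed by the computation of the entire infinite residual is one round.

**1.2. The main results.** Our hypotheses are stated in section 2. They are a locality condition (H1), which determines $s^*$, and the existence of a locally convergent first order iteration (H2). The initial guess must have a sufficiently small error bound $\delta_0$, unless $\mathbf F$ is strongly monotone. As in [8], the data $\mathbf f$ and bounds for the structural constants are known, and operations are counted under a unit cost assumption (E).

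THEOREM 1.1. *Assume* (H1), (H2), *and one of the initializations* (I1), (I2). *For every $0<\epsilon<\delta_0$, the scheme* **FEWSOLVE** *of section* 4.2 *approximates $\mathbf u$ to accuracy $\epsilon$ in at most*

$$C\big(1+\log\log_2(2\delta_0/\epsilon)\big)$$

*rounds. If $\mathbf u\in\mathcal A^s_{\rm tree}$ for some $0<s<s^*$, then its size is at most $C(M/\epsilon)^{1/s}$, where $M:=\max\{\delta_0,\|\mathbf u\|_{\mathcal A^s_{\rm tree}}\}$. Under* (E) *the same bound holds for the number of operations, apart from the cost of reading the initial guess. The scheme uses neither $s$ nor $M$.*

The proof shows that every such problem has a *saturation exponent* $\beta>0$ (Definition 3.3). Roughly speaking, once the data are resolved, refining a suitable tree everywhere by $k$ levels reduces the error by a factor $2^{-d\beta k}$. Thus $\beta$ is a rate guaranteed for blind refinement. The next theorem describes the passage from $\beta$ to $s$ as more rounds are allowed.

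THEOREM 1.2. *Let $0<\beta<s<s^*$, and set*

$$s_K:=s\Big(1-\big(1-\tfrac\beta s\big)^K\Big).\tag{1.2}$$

(i) *Under the assumptions of Theorem* 1.1, *let $\beta$ be a saturation exponent, and let $\mathbf u\in\mathcal A^s_{\rm tree}$. For all $K,N\ge1$ there is a scheme with at most $K$ rounds and size at most $N$ whose error is at most $CN^{-s_K}$. This scheme uses $s$, a bound for $M$, and $\beta$ with its saturation constant.*

(ii) *Suppose that some index and all its descendants have exactly $2^d$ children. Then there is a family of symmetric positive definite linear problems, with a common known right-hand side, that satisfy the assumptions of* (i) *with common constants and have the following property. Every deterministic or randomized scheme with $K$ rounds and size at most $N$ has root mean square error at least $cN^{-s_K}$ on some member of the family.*

*The constants $c,C>0$ are independent of $K$ and $N$.*

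For instance, when $\beta=1/3$ and $s=1/2$, the best rates for one, two, and three rounds are $1/3$, $4/9$, and $13/27$.

COROLLARY 1.3. *Consider schemes that are to work on the whole family of Theorem* 1.2(ii).

(i) *For any sufficiently large fixed $C_0$, the least number of rounds in which the error $C_0N^{-s}$ can be reached with size $N$ is*

$$\frac{\log\log N}{\log\big(s/(s-\beta)\big)}+O(1),\qquad N\to\infty.$$

(ii) *Let $1\ge\epsilon_1\ge\epsilon_2\ge\cdots>0$ and $C_0\ge1$. Suppose that, for every $i$, a scheme has error at most $\epsilon_i$ after $i$ rounds of total size at most $C_0\epsilon_i^{-1/s}$. Then $\epsilon_{i+1}\ge c\,\epsilon_i$ with $c>0$ independent of $i$.*

So a logarithmic number of rounds is unavoidable if every intermediate approximation is to be optimal. Theorem 1.1 escapes this bound by using the target accuracy from the start. Its early index sets are far too large for the accuracy they deliver, but they are still small compared with the last one.

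The lower bounds concern schemes that learn the operator by evaluating it. The operators in the hard family are defined in wavelet coordinates, and we do not claim that they are differential operators. For an explicitly given equation, a priori knowledge of the singularities may save rounds. When the data also have to be discovered, the lower bound holds already for $-u''=f$; see section 5.4.

**1.3. Related work.** The closest result known to us is due to Canuto, Nochetto, Stevenson, and Verani [5]. Following [6], they enlarge the marked set according to the decay of the inverse stiffness matrix. They obtain a quadratically convergent adaptive spectral method for linear problems, with complexity bounds in Gevrey classes. There an enlargement by $k$ layers costs a factor of order $k^d$. For wavelets it costs $2^{dk}$, and Corollary 1.3(ii) shows that quadratic convergence is then incompatible with optimal algebraic rates.

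Aiming each new mesh directly at the final accuracy is an old engineering practice; see, e.g., [20]. Our index sets are the prediction sets of [8, 9], enlarged by a variable number of levels. The saturation estimate is a nonlinear relative of the decay of inverses of band matrices [10], and it is proved by an iteration of Campanato type. Doubly logarithmic round counts are familiar from parallel comparison problems [19] and batched bandits [14, 16], where exponents resembling (1.2) also occur. Our hard family places the tridiagonal example of first order optimization [15, section 2.1] on a hidden random tree.

**1.4. Organization of material.** Section 2 fixes the setting, and section 3 proves the saturation estimate. The schemes are constructed and analyzed in section 4. Section 5 contains the lower bounds. In section 6 we return to Newton's method.

## 2. The setting.

**2.1. Indices and trees.** The wavelet with index $\lambda\in\mathcal J$ has support $S_\lambda\subset\mathbb R^d$ and level $|\lambda|\ge0$. The set $\mathcal J_0$ of indices of level zero is finite and includes the scaling functions. Every other index has a parent on the preceding level, whose support contains $S_\lambda$. We count $\lambda$ among its own ancestors. As usual, $\operatorname{diam}S_\lambda\lesssim2^{-|\lambda|}$, and

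$$\text{a ball of radius $R$ meets at most $C(1+2^jR)^d$ supports of level $j$.}\tag{2.1}$$

A *tree* is a finite, possibly empty, set that contains all ancestors of its elements. We write $\|\cdot\|$ for the norm of $\ell_2(\mathcal J)$, which is equivalent to the energy norm of the corresponding expansion. Restriction to $\mathcal T$ is denoted by $\mathbf P_{\mathcal T}\mathbf v=\mathbf v|_{\mathcal T}$. We set

$$e(\mathbf v,\mathcal T):=\|\mathbf v-\mathbf v|_{\mathcal T}\|,\qquad n(\mathbf v,\eta):=\min\{\#\mathcal T:\ \mathcal T\text{ a tree},\ e(\mathbf v,\mathcal T)\le\eta\}.$$

The class $\mathcal A^s_{\rm tree}$ of [8] consists of those $\mathbf v$ for which

$$\|\mathbf v\|_{\mathcal A^s_{\rm tree}}:=\sup_{\eta>0}\eta\,n(\mathbf v,\eta)^s<\infty.$$

Call $\lambda$ and $\mu$ *adjacent* if $S_\lambda\cap S_\mu\ne\emptyset$ and their levels differ by at most one. Let $\mathcal T^{+k}$ be the set of indices that can be reached from $\mathcal T$ in at most $k$ steps between adjacent indices.

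LEMMA 2.1. *Let $\mathcal T$ be a tree and $k\ge1$.*

(i) *$\mathcal T^{+k}$ is a tree, and $\#\mathcal T^{+k}\lesssim2^{dk}\#\mathcal T$.*

(ii) *If $\mu\in\mathcal T$, $\lambda\notin\mathcal T^{+k}$, and $S_\lambda\cap S_\mu\neq\emptyset$, then $|\lambda|-|\mu|>k$.*

*Proof.* If $\lambda$ is adjacent to $\mu\in\mathcal T$, then the parent of $\lambda$ is adjacent to the ancestor of $\mu$ on level $|\lambda|-1$. Hence $\mathcal T^{+1}$ is a tree, and by induction so is $\mathcal T^{+k}$.

Consider a path $\mu=\lambda_0,\dots,\lambda_k=\lambda$, with repetitions allowed, and write $|\lambda|=|\mu|+k-i$, where $0\le i\le2k$. Then

$$|\lambda_m|\ge|\mu|+\max\{-m,m-i\}=|\mu|-i/2+|m-i/2|.$$

Summing the diameters along the path shows that $S_\lambda$ lies within distance $C2^{i/2-|\mu|}$ of a fixed point of $S_\mu$. By (2.1), there are at most $C2^{d(k-i/2)}$ such $\lambda$. Summation over $i$ and $\mu$ gives (i).

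As for (ii), let $\mu\in\mathcal T$ and $S_\lambda\cap S_\mu\neq\emptyset$. If $|\lambda|\le|\mu|$, then $\lambda$ is adjacent to an ancestor of $\mu$. If $1\le|\lambda|-|\mu|\le k$, we step from $\mu$ to the ancestor of $\lambda$ on level $|\mu|+1$ and then descend to $\lambda$. In both cases $\lambda\in\mathcal T^{+k}$. ∎

**2.2. The class of problems.** Let $\mathbf u$ solve (1.1). We assume the following.

**(H1)** $\mathbf F:\ell_2(\mathcal J)\to\ell_2(\mathcal J)$ is Lipschitz continuous on bounded sets. There are $\gamma>d/2$ and a nondecreasing function $C(\cdot)$ such that, for finitely supported $\mathbf v$ and $\lambda\notin\mathcal J_0$,

$$|\mathbf F(\mathbf v)_\lambda|\le C(\|\mathbf v\|)\sum_{\mu:\,S_\mu\cap S_\lambda\ne\emptyset}2^{-\gamma(|\lambda|-|\mu|)}|v_\mu|.\tag{2.2}$$

**(H2)** There are $r>0$, $\rho\in(0,1)$, and a bounded matrix $\mathbf B$ such that

$$\|\mathbf v-\mathbf B(\mathbf F(\mathbf v)-\mathbf f)-\mathbf u\|\le\rho\|\mathbf v-\mathbf u\|\quad\text{whenever }\|\mathbf v-\mathbf u\|\le r.\tag{2.3}$$

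The entries $B_{\lambda\mu}$ vanish when $S_\lambda\cap S_\mu=\emptyset$, and $|B_{\lambda\mu}|\lesssim2^{-\sigma||\lambda|-|\mu||}$ for some $\sigma>d/2$.

We put

$$s^*:=\frac{2\gamma-d}{2d},\qquad a:=2^{-ds^*}.$$

This $s^*$ is the limiting rate of [8]. Condition (H1) follows from Assumptions 1 and 2 of [8], where the sum in (2.2) is replaced by a supremum. It is preserved when one adds a local linear operator whose entries are $O(2^{-\gamma||\lambda|-|\mu||})$. Thus (H1) and (H2) cover the semilinear problems of [8, Theorem 7.5], such as $-\Delta u+u^3=f$ for $d\le3$. They also cover the locally convergent case of [8, Corollaries 7.7 and 7.8] with a local preconditioner.

**2.3. Subroutines and cost.** We use the algorithm of Binev and DeVore [2] in the form given in [8, Proposition 6.2].

**TCOARSE** $[\eta,\mathbf w]\to\mathcal T$ *returns, for finitely supported $\mathbf w$, a tree with*

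$$e(\mathbf w,\mathcal T)\le\eta,\qquad\#\mathcal T\le C^*n(\mathbf w,\eta/C^*),\tag{2.4}$$

*where $C^*\ge1$ is fixed. If $\mathbf w$ is given on a tree with $n$ nodes, the cost is $O(1+n)$.*

We abbreviate $\kappa:=1+2C^*\ge3$. Except in section 5.4, the data are known, and **RHS** $[\eta]$ returns a tree satisfying (2.4) for $\mathbf w=\mathbf f$.

The next assumption corresponds to Assumption E and the preprocessing of the data in [8]. It is used only for counting operations, never for counting rounds or unknowns.

**(E)** For $\mathbf v$ supported in a tree $\mathcal T$, the vectors $\mathbf F(\mathbf v)|_{\mathcal T}$, $(\mathbf{Bv})|_{\mathcal T}$, and $\mathbf f|_{\mathcal T}$ can be computed in $O(\#\mathcal T)$ operations. A call of **RHS** with output $\mathcal T$ costs $O(1+\#\mathcal T)$. Looking up an index and listing its adjacent indices have unit cost.

**Initialization.** We are given a vector $\mathbf u^0$, stored on a tree, and a bound $\delta_0\ge\|\mathbf u-\mathbf u^0\|$. One of the following is to hold.

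**(I1)** $\delta_0\le(1-\rho)r/(2\kappa)$.

**(I2)** $\mathbf F$ is strongly monotone with constant $c_F>0$, $\mathbf u^0=\mathbf 0$, and $\delta_0\ge c_F^{-1}\|\mathbf F(\mathbf 0)-\mathbf f\|$.

In case (I2) we take $r:=(\kappa+4)\delta_0$ and $\mathbf B:=\alpha\mathbf I$. Here $\alpha>0$ is so small that $\mathbf I-\alpha\mathbf F$ has a Lipschitz constant $\rho<1$ on the ball $\|\mathbf v\|\le(\kappa+5)\delta_0$. Then (H2) holds automatically.

In sections 3 and 4, unspecified constants may depend on the basis, on $C^*$, on the constants in (H1) and (H2) for the ball of radius $\|\mathbf u\|+r$, and, where they occur, on $s$, $\beta$, and the constant $C_S$ below.

## 3. Saturation.

**3.1. Ladders.** A *ladder* is a sequence of trees $(\Gamma_l)_{l\in\mathbb Z}$, empty for all sufficiently negative $l$, such that

$$\mathcal J_0\subset\Gamma_0,\qquad\Gamma_l^{+1}\subset\Gamma_{l+1}.$$

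Ladders will be built as follows. Take finitely many trees $\mathcal T$, each with an *entry time* $\tau(\mathcal T)\in\mathbb Z$, and add $\mathcal J_0$ with entry time $0$. These trees *generate* the ladder

$$\Gamma_l:=\bigcup_{\tau(\mathcal T)\le l}\mathcal T^{+(l-\tau(\mathcal T))}.$$

By Lemma 2.1(i),

$$\sum_{l\le k}\#\Gamma_l\lesssim\sum_{\tau(\mathcal T)\le k}2^{d(k-\tau(\mathcal T))}\#\mathcal T.\tag{3.1}$$

LEMMA 3.1. *For every ladder and $0\le l<m$,*

$$e\big(\mathbf F(\mathbf u|_{\Gamma_l}),\Gamma_m\big)\lesssim\sum_{i\le l}a^{m-i}e(\mathbf u,\Gamma_i).\tag{3.2}$$

*For every tree $\mathcal T$ and $L\ge1$,*

$$\|(\mathbf I-\mathbf P_{\mathcal T^{+L}})\mathbf B\mathbf P_{\mathcal T}\|+\|\mathbf P_{\mathcal T}\mathbf B(\mathbf I-\mathbf P_{\mathcal T^{+L}})\|\lesssim2^{-(\sigma-d/2)L}.\tag{3.3}$$

*Proof.* Let $\mathbf Q_j$ have the entry $1$ at $(\lambda,\mu)$ if $|\lambda|=|\mu|+j$ and $S_\lambda\cap S_\mu\ne\emptyset$, and the entry $0$ otherwise. By (2.1), its row sums are $O(1)$ and its column sums are $O(2^{dj})$. Schur's test gives $\|\mathbf Q_j\|\lesssim2^{dj/2}$.

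Let $\mathbf w^i$ be the vector of absolute values of $\mathbf u|_{\Gamma_i\setminus\Gamma_{i-1}}$. Since $\Gamma_i^{+(m-i)}\subset\Gamma_m$, Lemma 2.1(ii) and (2.2) yield

$$|\mathbf F(\mathbf u|_{\Gamma_l})_\lambda|\lesssim\sum_{i\le l}\ \sum_{j>m-i}2^{-\gamma j}(\mathbf Q_j\mathbf w^i)_\lambda,\qquad\lambda\notin\Gamma_m.$$

Now take norms, and use $2^{-(\gamma-d/2)}=a$ and $\|\mathbf w^i\|\le e(\mathbf u,\Gamma_{i-1})$. This proves (3.2).

By Lemma 2.1(ii) again, the first matrix in (3.3) and the transpose of the second are dominated entrywise by $C\sum_{j>L}2^{-\sigma j}\mathbf Q_j$. This proves (3.3). ∎

The next fact is known under the assumptions of [8, 9]. We include the short proof for (H1).

LEMMA 3.2. *If $\|\mathbf u\|_{\mathcal A^s_{\rm tree}}\le M$ and $s<s^*$, then $n(\mathbf f,\eta)\lesssim(M/\eta)^{1/s}$ for $0<\eta\le M$.*

*Proof.* For $j\ge0$, let $\mathcal T_j$ be a smallest tree with $e(\mathbf u,\mathcal T_j)\le\eta a^{-j}(1+j)^{-2}$. It is empty for large $j$. Give it the entry time $-j$. The generated ladder satisfies $\sum_{l\le0}a^{-l}e(\mathbf u,\Gamma_l)\le2\eta$. Hence, by Lipschitz continuity and (3.2),

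$$e(\mathbf f,\Gamma_1)\le\|\mathbf F(\mathbf u)-\mathbf F(\mathbf u|_{\Gamma_0})\|+e\big(\mathbf F(\mathbf u|_{\Gamma_0}),\Gamma_1\big)\lesssim\eta.$$

By (3.1),

$$\#\Gamma_1\lesssim1+(M/\eta)^{1/s}\sum_{j\ge0}2^{dj(1-s^*/s)}(1+j)^{2/s}\lesssim(M/\eta)^{1/s}.$$

Replacing $\eta$ by a small fixed multiple of it finishes the proof. ∎

**3.2. The saturation estimate.** Lemma 3.1 locates the significant coefficients of $\mathbf F(\mathbf v)$ from those of $\mathbf v$. We need a converse, which locates the coefficients of the unknown solution many levels ahead.

DEFINITION 3.3. *A number $\beta\in(0,s^*)$ is a* saturation exponent *of the problem, with constant $C_S$, if the following holds with $q:=2^{-d\beta}$. For every ladder with $e(\mathbf u,\Gamma_0)\le r$ and every $k\ge0$,*

$$e(\mathbf u,\Gamma_k)\le C_S\,q^k\Big(\sum_{l\le0}a^{-l}e(\mathbf u,\Gamma_l)+\sum_{l=0}^kq^{-l}e(\mathbf f,\Gamma_l)\Big).\tag{3.4}$$

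THEOREM 3.4. *Under* (H1) *and* (H2) *there is a saturation exponent. It and its constant can be determined from the constants in these hypotheses and in section* 2.1.

*Proof.* Put $t_l:=e(\mathbf u,\Gamma_l)$ and $y_l:=\sum_{i\le l}a^{l-i}t_i$, so that $t_l\le y_l$. Fix $l\ge0$ and $L\ge1$, and let

$$\mathbf v:=\mathbf u|_{\Gamma_l},\qquad\mathbf w:=\mathbf F(\mathbf v)-\mathbf f.$$

Then $\|\mathbf u-\mathbf v\|=t_l\le r$ and $\|\mathbf w\|\lesssim t_l$. Since $\mathbf v$ vanishes outside $\Gamma_{l+2L}$, (2.3) implies

$$t_{l+2L}\le\rho t_l+e(\mathbf{Bw},\Gamma_{l+2L}).$$

Split $\mathbf w$ into its parts inside and outside $\Gamma_{l+L}$. Applying (3.3) to the first part and (3.2) to the second, we get

$$e(\mathbf{Bw},\Gamma_{l+2L})\lesssim2^{-(\sigma-d/2)L}t_l+a^Ly_l+e(\mathbf f,\Gamma_l).$$

Consequently,

$$t_{l+2L}\le\rho t_l+\omega_Ly_l+Ce(\mathbf f,\Gamma_l),\qquad l\ge0,\tag{3.5}$$

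where $\omega_L$ is independent of the ladder and tends to zero as $L\to\infty$. Choose $L$ so that

$$\rho_1:=\rho+\omega_L/(1-\sqrt a)<1.$$

Then choose $q\in[\sqrt a,1)$ with $q^{2L}>\rho_1$. This defines $\beta\in(0,s^*/2]$.

Let $D$ denote the expression in parentheses in (3.4), so that $t_0\le y_0\le D$, and let $Y:=\max_{0\le i\le k}q^{-i}t_i$. Since $a/q\le\sqrt a$, we have for $0\le l\le k$

$$q^{-l}y_l=(a/q)^ly_0+\sum_{i=1}^l(a/q)^{l-i}q^{-i}t_i\le D+\frac Y{1-\sqrt a}.$$

For $0\le i<2L$, monotonicity gives $q^{-i}t_i\le q^{-2L}D$. For $2L\le i\le k$, (3.5) with $l=i-2L$ gives

$$q^{-i}t_i\le q^{-2L}\big(\rho_1Y+(\omega_L+C)D\big).$$

As $q^{-2L}\rho_1<1$, we conclude that $Y\lesssim D$, which implies (3.4). ∎

The exponent produced by this proof may be pessimistic. From now on $\beta$ is any saturation exponent, and $q=2^{-d\beta}$.

## 4. Schemes with few rounds.

**4.1. A single round.** Let $\bar\rho:=(1+\rho)/2$. For $\mathbf z$ supported in a tree $\mathcal T$, define

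$$\Phi_{\mathcal T}(\mathbf z):=\mathbf z-\mathbf P_{\mathcal T}\mathbf B\mathbf P_{\mathcal T^{+L_0}}(\mathbf F(\mathbf z)-\mathbf f).$$

With $\mathbf w:=\mathbf F(\mathbf z)-\mathbf f$ one has

$$\Phi_{\mathcal T}(\mathbf z)-\mathbf u=\mathbf P_{\mathcal T}(\mathbf z-\mathbf{Bw}-\mathbf u)+\mathbf P_{\mathcal T}\mathbf B(\mathbf I-\mathbf P_{\mathcal T^{+L_0}})\mathbf w-(\mathbf u-\mathbf u|_{\mathcal T}).$$

By (2.3) and (3.3), we can therefore fix $L_0$, independently of $\mathcal T$, so that

$$\|\Phi_{\mathcal T}(\mathbf z)-\mathbf u\|\le\bar\rho\|\mathbf z-\mathbf u\|+e(\mathbf u,\mathcal T)\quad\text{whenever }\|\mathbf z-\mathbf u\|\le r.\tag{4.1}$$

Fix an integer $\nu$ with $\bar\rho^{\,\nu}\le q/2$, and set

$$C_1:=\max\Big\{\kappa,\ C_S\Big(2+\frac{3\kappa}{1-a}\Big)\Big\},\qquad C_2:=\frac{2C_1}{1-\bar\rho}.$$

For $j\ge1$, let $h_j\ge1$ be the least integer with $a^{h_j}\le\kappa^{-j}j^{-2}$.

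**ROUND** $[\delta,\delta',\mathbf v]\to\mathbf z$ *takes tolerances $0<\delta'<\delta\le\delta_0$ and a finitely supported $\mathbf v$ with $\|\mathbf u-\mathbf v\|\le\delta$. Let $k$ be the least integer with $C_2q^k\delta\le\delta'$.*

Step 1: *Set $\mathbf v^0:=\mathbf v$. For $j=1,2,\dots$, until $\mathcal T_j$ is empty, compute*

$$\mathcal T_j:=\mathbf{TCOARSE}\,[2C^*\kappa^{j-1}\delta,\mathbf v^{j-1}],\qquad\mathbf v^j:=\mathbf v^{j-1}|_{\mathcal T_j}.$$

Step 2: *For $0\le l\le k$, compute $\mathcal D_l:=\mathbf{RHS}\,[\delta q^l(1+l)^{-2}]$. Give $\mathcal T_j$ the entry time $-h_j$ and $\mathcal D_l$ the entry time $l$. Build the generated ladder up to $\Lambda:=\Gamma_k$.*

Step 3: *Start with $\mathbf z:=\mathbf v^1$. For $l=0,\dots,k$, apply $\Phi_{\Gamma_l}$ to $\mathbf z$ a total of $\nu$ times.*

The operator $\mathbf F$ is not used in Steps 1 and 2. Step 3 is a nested iteration on subsets of $\Lambda$, all of which are fixed beforehand. So **ROUND** is one round in the sense of section 1.1.

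PROPOSITION 4.1. *The output of* **ROUND** *is supported in $\Lambda$ and satisfies $\|\mathbf u-\mathbf z\|\le\delta'$. If $\max\{\delta_0,\|\mathbf u\|_{\mathcal A^s_{\rm tree}}\}\le M$ and $s<s^*$, then $\#\Lambda\lesssim W$, where*

$$W:=\Big(\frac M\delta\Big)^{1/s}2^{dk}\sum_{l=0}^k2^{-dl(1-\beta/s)}(1+l)^{2/s},\qquad2^{dk}\lesssim\Big(\frac\delta{\delta'}\Big)^{1/\beta}.\tag{4.2}$$

*Under* (E), *the work is bounded by a multiple of $W$ plus the size of the tree on which $\mathbf v$ is given.*

*Proof.* By induction, $\|\mathbf u-\mathbf v^j\|\le\kappa^j\delta$. A tree with $e(\mathbf u,\mathcal T)\le\kappa^{j-1}\delta$ therefore satisfies $e(\mathbf v^{j-1},\mathcal T)\le2\kappa^{j-1}\delta$. Together with (2.4), this gives

$$e(\mathbf u,\mathcal T_j)\le\kappa^j\delta,\qquad\#\mathcal T_j\le C^*n(\mathbf u,\kappa^{j-1}\delta).\tag{4.3}$$

In particular, Step 1 terminates. The bounds (4.3) remain true if we set $\mathcal T_j:=\emptyset$ for all later $j$.

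*The quality of the ladder.* Put $h_0:=-1$. For $h_{j-1}<-l\le h_j$ we have $\mathcal T_j\subset\Gamma_l$. Hence

$$\sum_{l\le0}a^{-l}e(\mathbf u,\Gamma_l)\le\frac\delta{1-a}\sum_{j\ge1}\kappa^ja^{h_{j-1}+1}\le\frac{3\kappa\delta}{1-a}.$$

Since $\mathcal D_l\subset\Gamma_l$, we also have $\sum_{l=0}^kq^{-l}e(\mathbf f,\Gamma_l)\le2\delta$. Moreover, $e(\mathbf u,\Gamma_0)\le\kappa\delta\le r$. Thus (3.4) applies and yields

$$e(\mathbf u,\Gamma_l)\le\min\{\kappa,C_1q^l\}\,\delta,\qquad0\le l\le k.\tag{4.4}$$

*The iterates stay within distance $r$ of $\mathbf u$.* In case (I1), (4.1) and (4.4) show by induction that this distance never exceeds $\kappa\delta/(1-\bar\rho)\le r$.

In case (I2), the fixed point of $\Phi_{\Gamma_l}$ is the Galerkin solution $\mathbf u_l$ on $\Gamma_l$, and strong monotonicity gives $\|\mathbf u_l\|,\|\mathbf u\|\le\delta_0$. Suppose that $\|\mathbf z\|\le(\kappa+1)\delta_0$ at the start of stage $l$, as is true for $l=0$. By contractivity, $\|\mathbf z-\mathbf u_l\|\le(\kappa+2)\delta_0$ throughout the stage, whence $\|\mathbf z-\mathbf u\|\le r$. Since $\rho^\nu\le1/2$, the stage ends with

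$$\|\mathbf z\|\le\delta_0+(\kappa+2)\delta_0/2\le(\kappa+1)\delta_0.$$

So the argument can be repeated.

*The error.* Suppose that the error before stage $l$ is at most $C_2q^{l-1}\delta$, as is true for $l=0$. By (4.1) and (4.4), the error after that stage is at most

$$\bar\rho^{\,\nu}C_2q^{l-1}\delta+\frac{C_1q^l\delta}{1-\bar\rho}\le C_2q^l\delta.$$

For $l=k$ this is at most $\delta'$.

*Size and work.* The bound for $2^{dk}=q^{-k/\beta}$ follows from the minimality of $k$. Similarly, $2^{dh_j}\lesssim(\kappa^jj^2)^{1/s^*}$. As $s<s^*$, (4.3) implies

$$\sum_j2^{dh_j}\#\mathcal T_j\lesssim(M/\delta)^{1/s}\sum_j\kappa^{j(1/s^*-1/s)}j^{2/s^*}\lesssim(M/\delta)^{1/s}.$$

By Lemma 3.2, $\#\mathcal D_l\lesssim(M/\delta)^{1/s}2^{dl\beta/s}(1+l)^{2/s}$. Now (3.1) gives $\sum_{l\le k}\#\Gamma_l\lesssim W$. Under (E), a multiple of this sum bounds the cost of all three steps, except for the first call of **TCOARSE**. That call costs a multiple of one plus the size of the input tree. ∎

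**4.2. A prescribed accuracy.** Let $\theta:=\beta/s^*\in(0,1)$. In the following scheme, each round removes a fixed fraction of the *number of digits still missing*.

**FEWSOLVE** $[\epsilon,\mathbf u^0,\delta_0]\to\bar{\mathbf u}(\epsilon)$

(i) *Set $i:=0$.*

(ii) *If $R_i:=\delta_i/\epsilon\le1$, return $\bar{\mathbf u}(\epsilon):=\mathbf u^i$.*

(iii) *Set $\delta_{i+1}:=\frac12\delta_iR_i^{-\theta}$ and $\mathbf u^{i+1}:=\mathbf{ROUND}\,[\delta_i,\delta_{i+1},\mathbf u^i]$. Increase $i$ by one and go to* (ii).

*Proof of Theorem* 1.1. Take $\beta$ from Theorem 3.4. By Proposition 4.1, $\|\mathbf u-\mathbf u^i\|\le\delta_i$ for all $i$. The numbers $x_i:=\log_2R_i$ satisfy

$$x_{i+1}=(1-\theta)x_i-1.\tag{4.5}$$

Hence the scheme has stopped after $K\ge1$ rounds as soon as $(1-\theta)^Kx_0\le1$. This proves the bound on the number of rounds.

In the round with input $\mathbf u^i$ we have $2^{dk}\lesssim R_i^{\theta/\beta}=R_i^{1/s^*}$. So (4.2) gives

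$$W\lesssim(M/\epsilon)^{1/s}\,R_i^{-1/s+\max\{1,\beta/s\}/s^*}(1+\log R_i)^{1+2/s}\lesssim(M/\epsilon)^{1/s}R_i^{-c}\tag{4.6}$$

with some $c>0$, because $\max\{s,\beta\}<s^*$. The ratios $R_i$ exceed one and are at least halved in each round. Thus $\sum_iR_i^{-c}\lesssim1$. Since the input tree of each later round is the set $\Lambda$ of the preceding one, both the size and the work bounds follow. ∎

**4.3. A prescribed number of rounds.** For $s>\beta$ the sum in (4.2) is bounded, and

$$W\lesssim(M/\delta)^{1/s}(\delta/\delta')^{1/\beta}.\tag{4.7}$$

The accuracy already attained is thus paid for at the adaptive rate, and only the improvement at the blind rate.

*Proof of Theorem* 1.2(i). Let $\vartheta:=\beta/s$, and let $X\ge1$ be a parameter. For $1\le i\le K$, set

$$\eta_i:=2^{K-i}X^{-s}\delta_0,\qquad\delta_i:=\min\{\delta_{i-1},\ \delta_{i-1}^{1-\vartheta}\eta_i^\vartheta\}.$$

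If $\delta_i<\delta_{i-1}$, compute $\mathbf u^i:=\mathbf{ROUND}\,[\delta_{i-1},\delta_i,\mathbf u^{i-1}]$. Otherwise skip the round and keep the current approximation.

By (4.7), an executed round has $W\lesssim(M/\eta_i)^{1/s}$. The total size is therefore at most $C'X$, where $C'\ge1$ depends on $M/\delta_0$ but not on $K$ or $X$. On the other hand,

$$\log_2\frac{\delta_K}{\delta_0}\le\sum_{i=1}^K\vartheta(1-\vartheta)^{K-i}\big(K-i-s\log_2X\big)\le\frac{1-\vartheta}\vartheta-s_K\log_2X.$$

If $N\ge C'$, take $X:=N/C'$. If $N<C'$, return $\mathbf u^0$. Since $s_K<s$, the error is at most $2^{1/\vartheta}\delta_0(C')^sN^{-s_K}$ in both cases. ∎

## 5. Lower bounds.

Throughout this section, $0<\beta<s<s^*$, $\vartheta=\beta/s$, and $q=2^{-d\beta}$. We shall hide in the operator a random Cantor set of dimension $d\vartheta$, along which the solution is singular.

**5.1. A family of linear problems.** Let $\lambda_*$ be an index as in Theorem 1.2(ii), and let $\mathcal J_*$ consist of $\lambda_*$ and its descendants. *Generation $j$* is the set of $\lambda\in\mathcal J_*$ with $|\lambda|=|\lambda_*|+j$. Put

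$$m_j:=2^{d\lfloor\vartheta j\rfloor},\qquad b_j:=m_{j+1}/m_j\in\{1,2^d\}.$$

For $\lambda$ in generation $j$, let $\mathcal C(\lambda)$ consist of all its children if $b_j=2^d$. If $b_j=1$, let it consist of one child, chosen uniformly at random. All these choices are independent.

Denoting indicator vectors by $\mathbf 1$, define

$$\mathbf V\mathbf 1_{\{\lambda\}}:=b_j^{-1/2}\mathbf 1_{\mathcal C(\lambda)}$$

for $\lambda$ in generation $j$, and $\mathbf V\mathbf 1_{\{\lambda\}}:=\mathbf 0$ for $\lambda\notin\mathcal J_*$. Then $\mathbf V^T\mathbf V=\mathbf P_{\mathcal J_*}$. Our problems are $\mathbf{Au}=\mathbf f$ with

$$\mathbf A:=(\mathbf I-q\mathbf V)^T(\mathbf I-q\mathbf V)=\mathbf I+q^2\mathbf P_{\mathcal J_*}-q(\mathbf V+\mathbf V^T),\qquad\mathbf f:=\mathbf 1_{\{\lambda_*\}}.\tag{5.1}$$

Let $\mathcal Z_0:=\{\lambda_*\}$ and $\mathcal Z_{j+1}:=\bigcup_{\lambda\in\mathcal Z_j}\mathcal C(\lambda)$, so that $\#\mathcal Z_j=m_j$. Since $\mathbf V^T\mathbf f=\mathbf 0$, the solution is

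$$\mathbf u=(\mathbf I-q\mathbf V)^{-1}\mathbf f=\sum_{j\ge0}q^jm_j^{-1/2}\mathbf 1_{\mathcal Z_j}.\tag{5.2}$$

LEMMA 5.1. *The problems* (5.1) *satisfy* (H1), (H2), *and* (I1) *with $\mathbf u^0=\mathbf 0$. They have the saturation exponent $\beta$, and $\|\mathbf u\|_{\mathcal A^s_{\rm tree}}\lesssim1$. All constants are independent of the choices $\mathcal C(\lambda)$.*

*Proof.* The entries of $\mathbf A$ are bounded by $2$ and couple an index only to itself, its parent, and its children. So (H1) holds for every $\gamma$.

The spectrum of $\mathbf A$ lies in $[(1-q)^2,(1+q)^2]$. Hence (H2) holds with $\mathbf B=(1+q^2)^{-1}\mathbf I$, $\rho=2q/(1+q^2)$, and any $r$. We take $\delta_0:=\|\mathbf u\|=(1-q^2)^{-1/2}$ and choose $r$ large enough for (I1).

For any ladder, $\mathbf V$ maps vectors supported in $\Gamma_{l-1}$ to vectors supported in $\Gamma_l$. From $\mathbf u=q\mathbf{Vu}+\mathbf f$ we get

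$$e(\mathbf u,\Gamma_l)\le q\,e(\mathbf u,\Gamma_{l-1})+e(\mathbf f,\Gamma_l).$$

Iterating gives (3.4) with $C_S=1$.

Finally, the smallest tree containing $\mathcal Z_j$ has $O(2^{d\vartheta j})=O(q^{-j/s})$ nodes, and it approximates $\mathbf u$ with error $q^{j+1}\delta_0$. ∎

**5.2. What can be learned in $K$ rounds.** We impose no limit on computation. The sets $\Lambda_i$ need not be trees, and the output $\bar{\mathbf u}$ may have arbitrary support. Expectations refer to the random problem and to any independent randomness of the scheme.

THEOREM 5.2. *Let $1\le N_1\le\dots\le N_K$. If a scheme with $K$ rounds for* (5.1) *satisfies*

$$\mathbb E\sum_{i=1}^K\frac{\#\Lambda_i}{N_i}\le1,$$

*then, with $c>0$ depending only on $d$, $\beta$, and $s$,*

$$\big(\mathbb E\|\mathbf u-\bar{\mathbf u}\|^2\big)^{1/2}\ge c\prod_{i=1}^KN_i^{-\beta(1-\vartheta)^{K-i}}.\tag{5.3}$$

*Proof.* Let $\mathcal H_i$ be the smallest tree containing $\Lambda_1\cup\dots\cup\Lambda_i$, and let $\mathcal H_0:=\emptyset$. In round $i$ we reveal $\mathcal C(\lambda)$ for all $\lambda\in\mathcal H_i\cap\mathcal J_*$. By (5.1), this determines all columns of $\mathbf A$ with index in $\Lambda_i$, and hence everything the scheme can learn in that round.

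Let $\mathcal F_i$ be the $\sigma$-algebra generated by the randomness of the scheme and by what has been revealed up to round $i$. Then $\Lambda_i$ is $\mathcal F_{i-1}$-measurable, and $\bar{\mathbf u}$ is $\mathcal F_K$-measurable. The choices to be revealed in a round are selected on the basis of earlier information only. So, conditionally on $\mathcal F_i$, the sets $\mathcal C(\lambda)$ with $\lambda\notin\mathcal H_i$ are still independent and have their original distributions.

*Checkpoints.* Define $x_0:=0$,

$$x_i:=(1-\vartheta)x_{i-1}+\log_2(2N_i)+2d,\qquad j_i:=\lfloor x_i/d\rfloor,$$

and $j_0:=0$. As the $N_i$ are nondecreasing, so are the $x_i$ and the $j_i$. Furthermore,

$$d(j_i-j_{i-1})+\log_2m_{j_{i-1}}\ge dj_i-(1-\vartheta)dj_{i-1}-d\ge\log_2(2N_i).\tag{5.4}$$

We shall show that the explored fraction

$$p_i:=\#(\mathcal Z_{j_i}\cap\mathcal H_i)/m_{j_i}$$

remains small on average. Note that $p_0=0$.

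*One round.* Each element of $\mathcal Z_{j_{i-1}}$ is an ancestor of the same number of elements of $\mathcal Z_{j_i}$. Therefore exactly $p_{i-1}m_{j_i}$ elements of $\mathcal Z_{j_i}$ have their ancestor of generation $j_{i-1}$ in $\mathcal H_{i-1}$.

Call $\mu$ a *candidate* if it belongs to generation $j_i$, is an ancestor of an element of $\Lambda_i$, and has its ancestor of generation $j_{i-1}$ outside $\mathcal H_{i-1}$. Every element of $\mathcal Z_{j_i}\cap\mathcal H_i$ not counted above is a candidate. The set of candidates is $\mathcal F_{i-1}$-measurable and has at most $\#\Lambda_i$ elements.

Since $\mathcal H_{i-1}$ is a tree, none of the choices on the path from generation $j_{i-1}$ to a candidate $\mu$ has been revealed before round $i$. By (5.4),

$$\mathbb P(\mu\in\mathcal Z_{j_i}\mid\mathcal F_{i-1})\le\prod_{j_{i-1}\le j<j_i}\frac{b_j}{2^d}=\frac{m_{j_i}}{m_{j_{i-1}}2^{d(j_i-j_{i-1})}}\le\frac{m_{j_i}}{2N_i}.$$

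It follows that

$$\mathbb Ep_i\le\mathbb Ep_{i-1}+\frac{\mathbb E\#\Lambda_i}{2N_i},$$

and hence $\mathbb Ep_K\le1/2$.

*The error.* Let $j$ be the first generation with $j\ge j_K$ and $b_j=1$. Then

$$j-j_K=\lfloor\vartheta j\rfloor-\lfloor\vartheta j_K\rfloor<\vartheta(j-j_K)+1,$$

so that $j<j_K+(1-\vartheta)^{-1}$. Condition on $\mathcal F_K$ and, in addition, on all choices in the generations before $j$. This fixes $\bar{\mathbf u}$ and $\mathcal Z_j$.

At least $(1-p_K)m_j$ indices $\lambda\in\mathcal Z_j$ lie outside $\mathcal H_K$. On the children of such a $\lambda$, the solution equals $q^{j+1}m_j^{-1/2}$ times a coordinate vector that is still uniformly distributed over $2^d$ possibilities. Any fixed vector has mean square distance at least $(1-2^{-d})q^{2j+2}/m_j$ from it. Summing over these $\lambda$ and taking expectations, we obtain

$$\mathbb E\|\mathbf u-\bar{\mathbf u}\|^2\ge\tfrac14q^{2j+2}.$$

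Finally, $q^{j_K}\ge2^{-\beta x_K}$, and

$$x_K\le\frac{2d+1}\vartheta+\sum_{i=1}^K(1-\vartheta)^{K-i}\log_2N_i.$$

These estimates together prove (5.3). ∎

**5.3. Consequences.**

*Proof of Theorem* 1.2(ii). Use Lemma 5.1 and Theorem 5.2 with $N_1=\dots=N_K=N$. The exponents in (5.3) add up to $-s_K$. Some member of the family has a mean square error at least as large as the average. ∎

*Proof of Corollary* 1.3. We have $N^{-s_K}/N^{-s}=\exp\big(s(1-\vartheta)^K\log N\big)$. By Theorem 1.2(i), the condition $(1-\vartheta)^K\log N\le1$ is sufficient for the error $C_0N^{-s}$ when $C_0$ is large. By Theorem 1.2(ii), the condition $(1-\vartheta)^K\log N\le s^{-1}\log(C_0/c)$ is necessary. This proves (i).

For (ii), let $K\ge2$ and apply Theorem 5.2 to the first $K$ rounds, with

$$N_1=\dots=N_{K-1}=2C_0\epsilon_{K-1}^{-1/s},\qquad N_K=2C_0\epsilon_K^{-1/s}.$$

Since $\sum_{i<K}\beta(1-\vartheta)^{K-i}\le s-\beta$, we get

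$$\epsilon_K\ge c(2C_0)^{-s}\epsilon_{K-1}^{1-\vartheta}\epsilon_K^\vartheta.$$

Hence $\epsilon_K\gtrsim\epsilon_{K-1}$. ∎

**5.4. Data that have to be discovered.** Suppose now that $\mathbf f$ is not known in advance. Instead, round $i$ reveals $f_\lambda$ and a data indicator $g_\lambda\ge|f_\lambda|$ for $\lambda\in\Lambda_i$. We assume that, with known $C_g\ge1$ and $q_0\in(0,1)$,

$$\sum_{\substack{\mu\text{ a descendant of }\lambda\\|\mu|=|\lambda|+k}}g_\mu^2\le C_g^2q_0^{2k}g_\lambda^2,\qquad\lambda\in\mathcal J,\ k\ge1.\tag{5.5}$$

For example, if the energy space is $H_0^1$ and $f\in L_2$, one may take $g_\lambda=C2^{-|\lambda|}\|f\|_{L_2(S_\lambda)}$ and $q_0=1/2$.

PROPOSITION 5.3. *Assume this access to the data.*

(i) *If the assumptions of Theorem* 1.1 *hold and $\mathbf u,\mathbf g\in\mathcal A^s_{\rm tree}$ for some $0<s<s^*$, then accuracy $\epsilon$ can be reached in $O(\log\log(1/\epsilon))$ rounds of total size $O(\epsilon^{-1/s})$.*

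(ii) *Consider $-u''=f$ in $H^1_0(0,1)$ with the hierarchical basis of hat functions, and let $0<\beta<s$. There is a family of data, with $\mathbf u$ and $\mathbf g$ bounded in $\mathcal A^s_{\rm tree}$ and with $C_g=1$, $q_0=2^{-\beta}$, on which the lower bound of Theorem* 1.2(ii) *holds.*

*Proof.* (i) For any ladder and $\mu\notin\Gamma_k$, we have $|\mu|>k$, and the ancestor of $\mu$ on level $|\mu|-k$ lies outside $\Gamma_0$. Thus (5.5) gives

$$e(\mathbf g,\Gamma_k)\le C_gq_0^k\,e(\mathbf g,\Gamma_0).$$

So $\mathbf g$ satisfies (3.4), without a data term, for a sufficiently small exponent. One round on $\mathcal J_0$ gives the bound $\|\mathbf g\|\le C_g(1-q_0^2)^{-1/2}\|\mathbf g|_{\mathcal J_0}\|$.

Run **FEWSOLVE** for $\mathbf g$ in place of $\mathbf u$, starting from zero. Omit the trees $\mathcal D_l$, and replace Step 3 by reading off $\mathbf g|_\Lambda$. For any fixed $c_0>0$, (4.4)–(4.6) show that this produces, within the claimed bounds, a tree $\mathcal D$ with

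$$e(\mathbf f,\mathcal D)\le e(\mathbf g,\mathcal D)\le c_0\epsilon,$$

on which $\mathbf f$ is known.

In **FEWSOLVE** for $\mathbf u$, every tolerance $\eta$ passed to **RHS** satisfies

$$\eta\gtrsim\epsilon R_i^{1-\theta}(1+\log R_i)^{-2}\gtrsim\epsilon.$$

Choose $c_0$ so that always $\eta\ge2c_0\epsilon$. Then **TCOARSE** $[\eta/2,\mathbf f|_{\mathcal D}]$ returns a tree that approximates $\mathbf f$ to accuracy $\eta$ and has at most $C^*n(\mathbf f,\eta/(2C^*))$ nodes. It can replace **RHS** $[\eta]$. The entries of $\mathbf f$ needed in Step 3 are obtained by declaring $\Lambda^{+L_0}$ to be the index set of the round, which costs a constant factor.

(ii) The normalized basis is orthonormal in the energy inner product, so $\mathbf F=\mathbf I$. Let $\mathbf f=\mathbf g=\mathbf u$ be the random vector (5.2), with $d=1$. It satisfies (5.5) with equality for $C_g=1$ and $q_0=q$. Its entries on $\Lambda_i$ are determined by the sets $\mathcal C(\lambda)$, $\lambda\in\mathcal H_i$. Hence the proof of Theorem 5.2 applies without change. ∎

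## 6. Newton's method.

Each round of **FEWSOLVE** still solves a nonlinear system approximately. In the situation of [8, section 8], one linearization per round is enough.

THEOREM 6.1. *Assume* (H1), (H2), *and* (I1). *Suppose that, on the ball $\|\mathbf v-\mathbf u\|\le r$, the Jacobian $D\mathbf F(\mathbf v)$ exists, is Lipschitz continuous, and satisfies $\mathbf w^TD\mathbf F(\mathbf v)\mathbf w\ge c\|\mathbf w\|^2$ with a fixed $c>0$. If $\delta_0$ is sufficiently small, then the conclusions of Theorem* 1.1 *hold for a scheme that, in each round, evaluates one residual and approximately solves one finite linear system. For the work bound,* (E) *is to include the products $(D\mathbf F(\mathbf v)\mathbf w)|_{\mathcal T}$ for $\mathbf v,\mathbf w$ supported in $\mathcal T$.*

*Proof.* Keep Steps 1 and 2 of **ROUND**, and put $\mathbf J:=D\mathbf F(\mathbf v^1)$. In place of Step 3, consider the vector $\mathbf z$, supported in $\Lambda$, that solves

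$$\mathbf P_\Lambda\big(\mathbf F(\mathbf v^1)+\mathbf J(\mathbf z-\mathbf v^1)-\mathbf f\big)=\mathbf 0.\tag{6.1}$$

This system is determined by the restriction of $\mathbf F$ to vectors supported in $\Lambda$. It implies

$$\mathbf P_\Lambda\mathbf J(\mathbf z-\mathbf u|_\Lambda)=\mathbf P_\Lambda\big(\mathbf F(\mathbf u)-\mathbf F(\mathbf v^1)-\mathbf J(\mathbf u-\mathbf v^1)\big)+\mathbf P_\Lambda\mathbf J(\mathbf u-\mathbf u|_\Lambda).$$

Coercivity, the bound $\|\mathbf u-\mathbf v^1\|\le\kappa\delta$, and (4.4) give

$$\|\mathbf u-\mathbf z\|\lesssim\delta^2+q^k\delta.$$

A suitably damped Richardson iteration for (6.1) contracts at a rate independent of $\Lambda$. Started at $\mathbf v^1$, it comes within $q^k\delta$ of $\mathbf z$ in $O(1+k)$ steps. The result has error at most $C_3\max\{q^k\delta,\delta^2\}$ with a fixed constant $C_3>1$.

Assume that $C_3\delta_0\le1/2$. In **FEWSOLVE**, take the least $k$ with $C_3q^k\le\frac12R_i^{-\theta}$, and set

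$$\delta_{i+1}:=\max\big\{\tfrac12\delta_iR_i^{-\theta},\ C_3\delta_i^2\big\}.$$

Then $\|\mathbf u-\mathbf u^i\|\le\delta_i$ for all $i$, and each round at least halves $\delta_i$.

The rounds in which the first term is the maximum obey (4.5), so their number is bounded as before. Each of the other rounds squares $C_3\delta_i$. After $n$ of those, $\delta_i\le2^{1-2^n}\delta_0$. Hence there are at most $1+\log_2\log_2(2\delta_0/\epsilon)$ of them.

The estimate (4.6) is unchanged. The extra factor $1+k\lesssim1+\log R_i$ in the work is absorbed by reducing the exponent $c$ in (4.6). ∎

The two terms in the definition of $\delta_{i+1}$ act at opposite ends of the computation. Newton's method doubles the number of digits already gained, so it is slowest at the beginning. Adaptation removes a fixed fraction of the digits still missing, so it is slowest at the end. Since the lower bound of Corollary 1.3(i) holds for linear problems with exact Galerkin solves, no iteration of higher order can reduce the worst case order $\log\log(1/\epsilon)$.
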